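# Exact asymptotics of minimal empirical error over perceptron networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The least empirical error of a network with $n$ Heaviside perceptrons is studied for large samples interpolated by a fixed function $f$ of $d$ variables, with no restriction on the weights. For inputs of Cauchy type and every $f$ of finite variation with respect to half-spaces, this error multiplied by $n^{1+1/d}$ is shown to converge. The limit and the limiting distribution of the optimal hidden units are identified. It follows that the worst-case empirical error has order exactly $n^{-1-1/d}$ for every nonzero Schwartz function. For inputs with tail index $\alpha>1$, the exponent changes to $2(d+\alpha)/(2d+\alpha-1)$, again for every such function. So among smooth localized targets, the exponent is decided by the distribution of the inputs alone.

## 1 Introduction

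A network with far fewer hidden units than training examples usually cannot fit the examples exactly. To choose the number $n$ of units, one needs to know how the remaining error depends on $n$. Kůrková [10] bounded this error from above by means of the variation with respect to half-spaces of a function interpolating the data and, using [9], by means of a Sobolev seminorm of that function.

The best general upper bound on the squared error in terms of variation has order $n^{-1-1/d}$ [12], [11]. Lower bounds have mostly concerned the worst member of a class of functions, such as a variation, Sobolev or Besov ball [16], [13], [18]. Mao and Xu [14] proved a lower bound for individual smooth functions on the sphere, with the hidden units prescribed and quasi-uniformly spread. Asymptotic equalities for optimally placed units are classical for $d=1$, where networks are free-knot splines [5]. We know of none for $d\ge2$.

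In this paper, we determine the error for individual functions with all weights free. Let $f$ be an integral of perceptrons with respect to a finite measure whose absolutely continuous part has density $w_{ac}$. For inputs of Cauchy type, we prove that the least error is

$$n^{-1-1/d}\left[\Big(\int(\kappa\,w_{ac}^2)^{d/(2d+1)}\Big)^{2+1/d}+o(1)\right],$$

where the positive function $\kappa$ depends only on the input distribution (Theorem 3.1, Corollary 3.5). We deduce the exact order in the problem studied in [10] (Corollary 3.6). We then find the exponent for every power-law tail of the inputs (Theorem 4.1).

The formula is a counterpart of Zador's theorem on quantization [19], [4]. The plan of its proof, reduction to a problem on a cube, comes from that theory and from the compliance-location problem of [6]. Here one must also handle units that are not localized and output weights that may cancel.

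## 2 Empirical error on large samples

Let $\vartheta$ be the Heaviside function and $H_d$ the set of functions $x\mapsto\vartheta(a\cdot x+b)$ on $\mathbb R^d$. By $\mathrm{span}_nH_d$ we denote the set of linear combinations of at most $n$ of them. A sample $z=\{(u_i,v_i):i=1,\dots,m\}$ defines the *empirical error*
$$\mathcal E_z(g)=\frac1m\sum_{i=1}^m(g(u_i)-v_i)^2,$$
and $f$ *interpolates* $z$ if $\mathcal E_z(f)=0$. The *variation with respect to half-spaces* is the Minkowski functional of the closed convex hull of $H_d\cup-H_d$. The seminorm used in [10] is $\|f\|_{d,1,\infty}=\max_{|\beta|=d}\|\partial^\beta f\|_{L_1(\mathbb R^d)}$.

We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The letters $c,C$ denote positive constants independent of $n$, and $\asymp$ denotes equality up to such factors.

The following upper bound is known. It combines Theorem 1 of [12] with the packing lemma for half-spaces [15, Chapter 5]; see also [11].

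**Theorem 2.1 (Makovoz)** *If $z$ is interpolated by a function whose restriction to the inputs of $z$ has variation at most $V$, then $\inf_{g\in\mathrm{span}_nH_d}\mathcal E_z(g)\le C_dV^2n^{-1-1/d}$.*

For a probability measure $\mu$ on $\mathbb R^d$, put
$$e_n(f,\mu)=\inf_{g\in\mathrm{span}_nH_d}\int(f-g)^2d\mu .$$
The next proposition shows that this is the least empirical error on large samples, although the output weights are unbounded.

**Proposition 2.2** *Let $f$ be a bounded Borel function, let $\mu$ have a positive density, and let $z_m=\{(u_i,f(u_i)):i\le m\}$, where the $u_i$ are independent with law $\mu$. Then almost surely, for every $n$,*
$$\lim_{m\to\infty}\ \inf_{g\in\mathrm{span}_nH_d}\mathcal E_{z_m}(g)=e_n(f,\mu).$$

**Proof.** The upper limit is at most $e_n(f,\mu)$ by the law of large numbers, applied to a minimizing sequence. Almost surely, that law also holds simultaneously for all functions $1_Bf^i$, where $i=0,1,2$ and $B$ is a finite union of closed rational boxes.

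Take nearly optimal networks $g_m$ along a subsequence realizing the lower limit. Normalize the parameters $(a,b)$ of their units to length one, and pass to a further subsequence on which they converge. Let $X$ be the span of the $n$ limiting perceptrons.

Choose $B$ as above, disjoint from the limiting hyperplanes. For large $m$, $g_m$ agrees on $B$ with an element of $X$. So $\mathcal E_{z_m}(g_m)$ is at least the value of the least-squares problem over $X$ in which only the inputs from $B$ are counted. When $\mu(B)$ is close to one, the Gram matrices of a basis of $X\subset L_2(\mu)$ in these problems converge to a positive definite matrix. Hence the values converge to $\min_{g\in X}\int_B(f-g)^2d\mu$. For the same reason, as $\mu(B)\to1$ this minimum tends to $\min_{g\in X}\int(f-g)^2d\mu\ge e_n(f,\mu)$. □

## 3 Exact asymptotics of the error

We work in homogeneous coordinates, where higher powers of the activation can be treated at the same time. Let $S$ be the unit sphere of $\mathbb R^{d+1}$ and $P=S/\pm$. The integral over $P$ of an even function or measure is half of its integral over $S$. Fix an integer $k\ge0$, the Heaviside case being $k=0$, and put
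$$\sigma_k(t)=t^k\,\mathrm{sgn}\,t,\qquad s=k+\frac{d+1}2,\qquad\gamma=\frac{2s}d>1 .$$

We call a function or measure on $S$ *symmetric* if it has the parity of $\sigma_k$. For a finite symmetric signed measure $w$, let
$$Tw(x)=\int_P\sigma_k(h\cdot x)\,dw(h).$$
Let $p$ be a positive, even, continuous function on $S$. For a finite $Z\subset P$, let $E(w,Z)$ be the squared distance in $L_2(P,p\,dx)$ from $Tw$ to the span of the units $\sigma_k(h\cdot x)$, $h\in Z$. Put $E_n(w)=\inf_{|Z|\le n}E(w,Z)$.

The constant in our formula comes from a problem on a cube. Let $q$ be an even function on a $d$-dimensional Euclidean space, homogeneous of degree $2s$, and positive and continuous away from zero. For $\varphi$ in the Sobolev space $H^s$, put $Q_q(\varphi)=(2\pi)^{-d}\int q|\hat\varphi|^2$. For a cube $I$ and a finite set $Z$, let
$$J_q(I,Z)=\sup\frac{(\int\varphi)^2}{Q_q(\varphi)},$$
where $\varphi\in H^s$ is nonzero, vanishes on $Z$, and has compact support in the interior of $I$. Define
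$$\kappa(q)=\inf_I\ \liminf_{N\to\infty}\ N^\gamma\inf_{|Z|\le N}J_q(I,Z),$$
where $I$ runs over unit cubes of all orientations. Finally, put $\kappa_p(h)=\kappa(q_h)$, where
$$q_h(\xi)=\frac{|\xi|^{2s}}{4(k!)^2(2\pi)^{d-1}\,p(\xi/|\xi|)},\qquad\xi\in h^\perp .$$

Proposition 3.4 below shows that $0<\kappa(q)<\infty$. Since $\kappa(q)$ is rotation invariant, decreasing in $q$ and homogeneous of degree $-1$, the function $\kappa_p$ is continuous. It is constant when $p$ is constant.

**Theorem 3.1** *Let $w$ be a finite symmetric signed measure and $w_{ac}$ the density of its absolutely continuous part. Then:*

*(i)* $\displaystyle\lim_{n\to\infty}n^\gamma E_n(w)=F(w):=\Big(\int_P(\kappa_p\,w_{ac}^2)^{1/(1+\gamma)}dh\Big)^{1+\gamma}$;

*(ii) if $F(w)>0$ and a sequence of networks with $n$ units has squared errors $(F(w)+o(1))n^{-\gamma}$, then the empirical distributions of their hidden weights in $P$ converge weakly to the probability density proportional to $(\kappa_pw_{ac}^2)^{1/(1+\gamma)}$.*

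Both $E$ and $F$ are increasing in $p$ and homogeneous of degree one. So it suffices to prove the estimates below for smooth $p$ and then approximate $p$ uniformly.

The first step removes the output weights. It turns the problem into one of numerical integration, in the spirit of Stolarsky's principle [3].

**Proposition 3.2** *On symmetric functions in $H^s(S)$ there is a quadratic form $Q(\varphi)\asymp\|\varphi\|_{H^s}^2$ such that*
$$E(w,Z)=\sup_{\varphi|_Z=0}\frac{(\int_P\varphi\,dw)^2}{Q(\varphi)}=\sup_{\varphi|_Z=0}\Big(2\int_P\varphi\,dw-Q(\varphi)\Big).\tag{1}$$
*Moreover, $Q(\varphi)=\int_P\varphi\,B\varphi$ for a classical pseudodifferential operator $B$ of order $2s$ with principal symbol $q_h(\xi)$.*

**Proof.** By the Funk–Hecke formula (see [1, Appendix D]), $T$ multiplies spherical harmonics of degree $j\equiv k+1\pmod 2$ by $i^{j-k-1}/\lambda(j)$, where
$$\lambda(j)=\frac{2^k\,\Gamma((j+k+d+1)/2)}{k!\,\pi^{(d-1)/2}\,\Gamma((j-k)/2)}\sim\frac{j^s}{2\,k!\,(2\pi)^{(d-1)/2}} .$$
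For these $j$, $\lambda(j)\ne0$. So $T$ maps the symmetric part of $L_2$ isomorphically onto that of $H^s$. Put $Q(\varphi)=\int_P(T^{-1}\varphi)^2/p$.

If $\varphi=Tu$, then $\int_Pu(x)\sigma_k(h\cdot x)dx=\varphi(h)$ and $\int_Pu\,Tw=\int_P\varphi\,dw$. Thus (1) is the dual formula for the distance from a subspace of a Hilbert space.

Let $A=(-\Delta+(d-1)^2/4)^{1/2}-(d-1)/2$, which acts as $j$ on harmonics of degree $j$, and let $U=e^{i\pi A/2}$. On symmetric functions, $T^{-1}=i^{-k-1}U\lambda(A)$. So we may take $B=\lambda(A)U^*p^{-1}U\lambda(A)$.

The operator $\lambda(A)$ is pseudodifferential, and its principal symbol is the leading term of $\lambda(|\xi|)$ [17, Chapter XII]. By Egorov's theorem [17, Chapter VIII], $U^*p^{-1}U$ is pseudodifferential of order zero, and its principal symbol is $1/p$ transported by the geodesic flow for time $\pi/2$. This flow moves the base point of $(h,\xi)$ to $\pm\xi/|\xi|$. Multiplying the symbols gives $q_h(\xi)$. □

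We use two standard inequalities. The first is the *sharp Gårding inequality* [17, Chapter VII]: a classical pseudodifferential operator $B'$ of order $2s$ on a closed manifold, with nonnegative principal symbol, satisfies $\mathrm{Re}\langle B'\varphi,\varphi\rangle\ge-C\|\varphi\|_{H^{s-1/2}}^2$.

The second follows from the Bramble–Hilbert lemma [7] and $s>d/2$. If $\varphi$ vanishes on the regular grid of $(\lceil s\rceil+1)^d$ points in a cube $I$ of volume $|I|$, then
$$\sup_I|\varphi|\le C|I|^{s/d-1/2}|\varphi|_{s,I}.\tag{2}$$
Here $|\cdot|_{s,I}$ is the Sobolev–Slobodeckij seminorm. Its squares over non-overlapping cubes sum to at most $|\varphi|_{s,\mathbb R^d}^2\asymp Q_q(\varphi)$. Summing (2) and interpolating, for $\varphi$ vanishing on $\delta\mathbb Z^d$ with $\delta\le1$ we get
$$\|\varphi\|_2^2\le C\delta^{2s}Q_q(\varphi),\qquad\|\varphi\|_{H^{s-1/2}}^2\le C\delta\,Q_q(\varphi).\tag{3}$$
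Using finitely many charts, for large $N$ we obtain sets $G_N\subset P$ of at most $N$ points such that
$$\|\varphi\|_{H^{s-1/2}}^2\le CN^{-1/d}Q(\varphi)\quad\text{whenever }\varphi|_{G_N}=0.\tag{4}$$

Let $\underline L(w)$ and $\overline L(w)$ be the lower and upper limits of $n^\gamma E_n(w)$. The next proposition uses the adaptive partitions of Birman and Solomyak [2].

**Proposition 3.3** *We have $\overline L(w)\le C\|w\|^2$, where $\|w\|$ is the total mass of $|w|$, and $\overline L(w)=0$ for singular $w$. Both $\underline L$ and $\overline L$ are continuous in this norm and are unchanged by adding a singular measure.*

**Proof.** Adding a network with $\lfloor\eta n\rfloor$ units to one with $n$ units gives, for $L=\underline L$ or $L=\overline L$,
$$L(w+w')^{1/2}\le(1+\eta)^{\gamma/2}\big(L(w)^{1/2}+\eta^{-\gamma/2}\,\overline L(w')^{1/2}\big).\tag{5}$$
So the second sentence follows from the first. For the first, we may assume that $w$ is carried by the unit cube of one chart and that $\|w\|\le1$.

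Put $\theta=s/d-1/2>0$. For small $\tau>0$, repeatedly split every half-open dyadic cube $I$ with $|w|(I)|I|^\theta>\tau$. At most $\min\{2^{jd},2^{-jd\theta}/\tau\}$ cubes of generation $j$ are split. So the final partition has $N\le C\tau^{-1/(1+\theta)}$ cubes.

Let $Z$ be the union of their grids. By (2) and the Cauchy–Schwarz inequality, $(\int\varphi\,dw)^2\le C\tau^2NQ(\varphi)$ whenever $\varphi|_Z=0$. Taking $\tau=C'n^{-1-\theta}$ with a large $C'$, we get $|Z|\le n$ and $E_n(w)\le C\tau^2N\le Cn^{-\gamma}$.

If $w$ is carried by a compact null set, then only $o(2^{jd})$ cubes of generation $j$ meet this set. Hence $N=o(n)$ and $\overline L(w)=0$. Every singular measure is a norm limit of such measures, and (5) applies. □

The next proposition assembles nearly optimal configurations in a cube into a periodic set. It imposes no boundary condition on $\varphi$.

**Proposition 3.4** *We have $0<\kappa(q)<\infty$. If $q$ is smooth away from zero, then for every $\eta>0$ there is a periodic set $\Lambda\subset\mathbb R^d$ whose dilates $\Lambda_\rho$, with $\rho$ points per unit volume, have the following property. For every cube $I$, all sufficiently large $\rho$, and all $\varphi\in H^s(\mathbb R^d)$ vanishing on $\Lambda_\rho$,*
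$$\Big(\int_I\varphi\Big)^2\le(1+\eta)\,\kappa(q)\,\rho^{-\gamma}\,|I|\,Q_q(\varphi).$$

**Proof.** Finiteness follows from (3). For positivity, divide the unit cube into between $2N$ and $CN$ equal cubes. Put a rescaled copy of a fixed nonnegative bump in each cube whose interior misses $Z$. The sum $\varphi$ has $\int\varphi\ge c$ and, by interpolation between integer orders, $Q_q(\varphi)\le CN^\gamma$.

Write $\kappa=\kappa(q)$, fix a small $t>0$, and put $\tau=t^{\gamma+2}$. After rotating the coordinates, there are arbitrarily large $N$ and sets $Z\subset(0,1)^d$ with $|Z|\le N$ and $J_q([0,1]^d,Z)\le(\kappa+t)N^{-\gamma}$.

Choose a nonnegative $\chi\in C_c^\infty((0,1)^d)$ whose translates $\chi_v$, $v\in(1-\tau)\mathbb Z^d$, satisfy $\sum\chi_v^2=1$. Then $\chi=1$ on $[\tau,1-\tau]^d$. Put
$$\Lambda=\big(Z+(1-\tau)\mathbb Z^d\big)\ \cup\ \frac{1-\tau}{\lfloor(tN)^{1/d}\rfloor}\,\mathbb Z^d .$$
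This set has at most $(1+Ct)N$ points per unit volume.

Let $\varphi$ vanish on $\Lambda$. The form $\sum_vQ_q(\chi_v\varphi)$ is given by the operator with amplitude $q(\xi)\sum_v\chi_v(x)\chi_v(y)$. The second factor has bounded derivatives and equals one for $x=y$. So this operator differs from the Fourier multiplier $q$ by an operator of order $2s-1$. (Smoothing $q$ at the origin changes both forms by $O(\|\varphi\|_2^2)$.) By (3), when $N$ is large enough,
$$\sum_vQ_q(\chi_v\varphi)\le Q_q(\varphi)+C_t\|\varphi\|_{H^{s-1/2}}^2\le(1+t)Q_q(\varphi).$$

Let $I$ be a large cube and $V$ the set of $v$ with $v+(0,1)^d\subset I$. Then $|V|\le(1-\tau)^{-d}|I|$. The function $1_I-\sum_{v\in V}\chi_v$ is bounded and vanishes outside a set of measure $C\tau|I|$. Therefore
$$\Big|\int_I\varphi\Big|\le\sum_{v\in V}\big((\kappa+t)N^{-\gamma}Q_q(\chi_v\varphi)\big)^{1/2}+C(\tau|I|)^{1/2}\|\varphi\|_2 .$$
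By (3), $\|\varphi\|_2^2\le C(tN)^{-\gamma}Q_q(\varphi)$. So the right-hand side is at most $(\kappa^{1/2}+Ct)(N^{-\gamma}|I|Q_q(\varphi))^{1/2}$, with $C$ independent of $t$. Take $t$ small and rescale. □

**Proof of Theorem 3.1.** (i) Fix a small $\eta>0$. Every point of $P$ has a volume-preserving chart whose differential at that point is an isometry. If the chart is small, then in its coordinates the principal symbol of $B$ and the function $\kappa_p$ are within a factor $1+\eta$ of their values at that point.

Call $w=\sum_jw_j1_{I_j}$, extended symmetrically, a *step density* if the $w_j$ are nonzero and the $I_j$ are finitely many disjoint closed cubes in such charts. Step densities are dense in $L_1$, and $F$ is continuous on $L_1$ because $2/(1+\gamma)<1$. By Proposition 3.3, it suffices to prove
$$(1-C\eta)F(w)\le\underline L(w)\le\overline L(w)\le(1+C\eta)F(w)\tag{6}$$
for step densities, with $C$ depending only on $\gamma$.

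Let $q_j$ be the symbol at the centre of the chart of $I_j$, and put
$$\kappa_j=\kappa(q_j),\qquad a_j=|I_j|(\kappa_jw_j^2)^{1/(1+\gamma)},\qquad a=\sum_ja_j .$$
Then $a^{1+\gamma}$ is within a factor $1+\eta$ of $F(w)$. Choose disjoint cubes $I_j'\supset I_j$ in the same charts with $|I_j'|\le(1+\eta)|I_j|$. Choose smooth $0\le\chi_j\le1$ supported in $I_j'$ and equal to one on $I_j$.

For the upper bound, put $\rho_j=na_j/(a|I_j|)$. Let $Z$ consist of $G_{\lfloor\eta n\rfloor}$ and, for each $j$, the part in $I_j'$ of the set $\Lambda_{\rho_j}$ given by Proposition 3.4 for $q_j$. For large $n$, $|Z|\le(1+3\eta)n$. If $\varphi|_Z=0$, then Gårding's inequality and (4) give, for large $n$,
$$\sum_jQ_{q_j}(\chi_j\varphi)\le(1+\eta)Q(\varphi)+C'\|\varphi\|_{H^{s-1/2}}^2\le(1+2\eta)Q(\varphi).$$
Apply Proposition 3.4 to each $\chi_j\varphi$. The Cauchy–Schwarz inequality and (1) yield
$$E(w,Z)\le(1+C\eta)\sum_j\kappa_jw_j^2|I_j|\rho_j^{-\gamma}=(1+C\eta)a^{1+\gamma}n^{-\gamma}.$$

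For the lower bound, let $Z$ be any set of at most $n$ points. Let $n_j$ be the number of points of $Z\cup G_{\lfloor\eta n\rfloor}$ in $I_j$. By the definition of $\kappa_j$ and scaling, there is $\varphi_j$ supported in the interior of $I_j$ and vanishing at these points, such that
$$2w_j\int\varphi_j-Q_{q_j}(\varphi_j)\ge(1-\eta)\,a_j^{1+\gamma}(n_j+n_0)^{-\gamma}.$$
Here $n_0$ is independent of $n$ and $Z$.

Let $\varphi=\sum\varphi_j$, extended symmetrically, and $\chi=\sum\chi_j$. The operator $(1+\eta)\sum\chi_jq_j(D)\chi_j-\chi B\chi$ has nonnegative principal symbol. So Gårding's inequality and (4) give $Q(\varphi)\le(1+2\eta)\sum Q_{q_j}(\varphi_j)$ for large $n$. Testing (1) with $\varphi/(1+2\eta)$, we get
$$E(w,Z)\ge(1-C\eta)\sum_ja_j^{1+\gamma}(n_j+n_0)^{-\gamma}.\tag{7}$$
By Hölder's inequality, the sum is at least $a^{1+\gamma}((1+\eta)n+O(1))^{-\gamma}$. This proves (6).

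(ii) Let $O\subset P$ be open with null boundary. Let $a'$ and $a''$ be the integrals of $(\kappa_pw_{ac}^2)^{1/(1+\gamma)}$ over $O$ and over its complement. Suppose that along a subsequence the fraction of hidden weights in $O$ tends to $t$.

Choose a step density $w'$, each of whose cubes lies inside or outside $O$. If $w'$ is close enough to $w_{ac}$, then by Proposition 3.3, for large $n$ an additional $\lfloor\eta n\rfloor$ units approximate $T(w'-w)$ with squared error at most $\eta^2n^{-\gamma}$. Apply (7) to $w'$ and the enlarged networks, and use Hölder's inequality separately inside and outside $O$. Letting $\eta\to0$ gives
$$(a'+a'')^{1+\gamma}\ge\frac{(a')^{1+\gamma}}{t^\gamma}+\frac{(a'')^{1+\gamma}}{(1-t)^\gamma},$$
with $0/0$ read as $0$. By the equality case of Hölder's inequality, $t=a'/(a'+a'')$. □

To return to $\mathbb R^d$, let $k=0$ and $\tilde x=(x,1)/\sqrt{1+|x|^2}$. We say that $\mu$ is *of Cauchy type* if its density is $p(\tilde x)(1+|x|^2)^{-(d+1)/2}$ with $p$ as above. The map $x\mapsto\tilde x$ carries such a $\mu$ to $p\,dx$ on $P$. Constant $p$ gives the standard Cauchy distribution.

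Almost everywhere, $2\vartheta(a\cdot x+b)=1+\sigma_0((a,b)\cdot\tilde x)$, and the constant $1$ is the unit $\sigma_0((0,1)\cdot\tilde x)$. So changing between the two activations costs at most one unit. By weak compactness of bounded sets of measures, every $f$ of finite variation in $L_2(\mu)$ has the form $f(x)=Tw(\tilde x)$ for a finite odd measure $w$. This measure is unique, since no multiplier of $T$ on odd harmonics vanishes. Theorem 3.1 thus gives the following.

**Corollary 3.5** *For every $d\ge1$, every $\mu$ of Cauchy type, and every $f$ of finite variation with respect to half-spaces,*
$$\lim_{n\to\infty}n^{1+1/d}e_n(f,\mu)=\Big(\int_P(\kappa_p\,w_{ac}^2)^{d/(2d+1)}dh\Big)^{2+1/d}.$$
*In particular, $e_n(f,\mu)=o(n^{-1-1/d})$ if and only if $w$ is singular.*

Let $e_n^*(f)$ be the supremum of $\inf_{g\in\mathrm{span}_nH_d}\mathcal E_z(g)$ over all finite samples $z$ with inputs in $\mathbb R^d$ that are interpolated by $f$. Elements of the Sobolev space $W^{d,1}(\mathbb R^d)$ are taken to be continuous.

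**Corollary 3.6** *(i) Let $f\ne0$ be a Schwartz function, or let $d$ be odd and $0\ne f\in W^{d,1}(\mathbb R^d)$. Then $e_n^*(f)\asymp n^{-1-1/d}$.*

*(ii) Let $d$ be odd and let $\Omega\subset\mathbb R^d$ have nonempty interior. Then*
$$\sup_z\ \inf_{g\in\mathrm{span}_nH_d}\mathcal E_z(g)\asymp n^{-1-1/d},$$
*where $z$ runs over samples with inputs in $\Omega$ that are interpolated by some $f\in W^{d,1}(\mathbb R^d)$ with $\|f\|_{d,1,\infty}\le1$.*

**Proof.** (i) For Schwartz $f$, Fourier inversion gives $f(x)=\int_{S^{d-1}}g(\theta,\theta\cdot x)\,d\theta$, where
$$g(\theta,b)=\tfrac12(2\pi)^{-d}\int|\tau|^{d-1}\hat f(\tau\theta)e^{i\tau b}d\tau .$$
The Fourier transforms of $\partial_bg(\theta,\cdot)$ are bounded in $H^1(\mathbb R)$, so $\partial_bg$ is integrable. Since $g(\theta,\pm\infty)=0$,
$$f(x)=\iint\partial_bg(\theta,b)\,\vartheta(\theta\cdot x-b)\,db\,d\theta=\tfrac12\iint\partial_bg(\theta,b)\,\mathrm{sgn}(\theta\cdot x-b)\,db\,d\theta .$$
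For odd $d$, $\partial_bg$ is a constant multiple of the integral of $(\theta\cdot\nabla)^df$ over the hyperplane $\theta\cdot x=b$. So $\|\partial_bg\|_1\le C_d\|f\|_{d,1,\infty}$, as in [9], and the representation extends to $W^{d,1}$ by density.

In both cases $w$ is absolutely continuous and nonzero. Corollary 3.5 and Proposition 2.2 give the lower bound, and Theorem 2.1 gives the upper one.

(ii) The upper bound follows from the estimate of $\|\partial_bg\|_1$ and Theorem 2.1. For the lower bound, fix $f$ with $\|f\|_{d,1,\infty}=1$ and take a sample supplied by (i). Move it into $\Omega$ by a translation and a dilation. These preserve both $H_d$ and the seminorm. □

## 4 Estimates for inputs with power-law tails

A ridge function is constant along hyperplanes, so a network that fits a localized target also makes errors far away from it. The depth separation of Eldan and Shamir [8] relies on a related effect, for a specially chosen heavy-tailed distribution. The next theorem gives the cost of the distant errors for each tail index.

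**Theorem 4.1** *Let $d\ge2$, let $f\ne0$ be a Schwartz function, and let the density of $\mu$ lie between two positive multiples of $(1+|x|)^{-d-\alpha}$.*

*(i) If $0<\alpha\le1$, then $e_n(f,\mu)\asymp n^{-1-1/d}$.*

*(ii) If $\alpha>1$, then for all large $n$,*
$$\frac{n^{-\gamma_\alpha}}{(\log n)^C}\le e_n(f,\mu)\le Cn^{-\gamma_\alpha},\qquad\gamma_\alpha=\frac{2(d+\alpha)}{2d+\alpha-1}.$$

In this section, $x=(x',y)$ and $(a,b)$ range over $\mathbb R^{d-1}\times\mathbb R$, and $(\zeta,\tau)$ is the frequency dual to $(a,b)$. The pair $(a,b)$ stands for the hyperplane $y+a\cdot x'=b$.

Fix $\alpha>1$ and an integer $r>d+\alpha$. Let $\mathcal D$ be the set of real $\varphi\in C_c^\infty(\mathbb R^d)$ with $\int b^i\varphi(a,b)\,db=0$ for all $a$ and $0\le i<r$. Equivalently, $\varphi=\partial_b^r\Phi$ with $\Phi\in C_c^\infty$. Define a norm on $\mathcal D$ by
$$\|\varphi\|_*^2=\iint|\tau|^{1-\alpha}(|\zeta|+|\tau|)^{d+\alpha}|\hat\varphi(\zeta,\tau)|^2\,d\zeta\,d\tau .$$

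The lower bound needs a function in $\mathcal D$ that vanishes at $n$ given points. A hole cut around one point has to be compensated nearby to keep the moments zero. This may be impossible when many points line up in the $b$ direction, so such points are passed on to a larger scale.

**Proposition 4.2** *Let $\varphi^*\in\mathcal D$ and $\eta>0$. For all large $n$ and every $Z\subset\mathbb R^d$ with $|Z|\le n$, there is $\varphi\in\mathcal D$ vanishing on $Z$ such that*
$$\|\varphi-\varphi^*\|_1\le\eta,\qquad\|\varphi\|_*^2\le n^{\gamma_\alpha}(\log n)^C .$$
*Its support lies in a bounded set depending only on $\varphi^*$.*

**Proof.** *Scales.* Let $\varepsilon$ be a small power of $1/2$ and $\delta=\varepsilon^{2/(\alpha+1)}$. Put $\ell_0=\varepsilon$. Given $\ell_j$, put
$$\delta_j=\min\{\ell_j,\delta\},\qquad t_j=\varepsilon^2\ell_j^{\alpha-1}\delta_j^{-1-\alpha}=\max\{(\varepsilon/\ell_j)^2,\ell_j^{\alpha-1}\}\le1 .$$
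If $\ell_j<1$, let $R_j$ be the least power of two that is at least $\max\{2,t_j^{-1/\alpha}\}$, and put $\ell_{j+1}=R_j\ell_j$. Then $\ell_{j+1}\le1$ and $R_j^\alpha t_j\le2^\alpha$.

Each step after the first either multiplies $\log(\ell_j/\varepsilon)$ by at least $1+2/\alpha$ or divides $\log(1/\ell_j)$ by at least $\alpha$. So $\ell_J=1$ for some $J=O(\log\log(1/\varepsilon))$. Below, $L$ denotes a factor $(\log(1/\varepsilon))^C$ whose exponent may change from line to line but is independent of $n,Z,\varepsilon$. In particular, $C^J\le L$.

*Sorting the points.* Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. At level $j$, for $v\in\mathbb Z^{d-1}$ and $i\in\mathbb Z$, put
$$\chi_v(a)=\prod_\nu\chi(a_\nu/\delta_j-v_\nu),\qquad\chi^i(b)=\chi(b/\ell_j-i).$$
The *box* $(v,i)$ is the set where $|a/\delta_j-v|_\infty<1$ and $|b/\ell_j-i|<1$. A *column* consists of the $R_j$ boxes with given $v$ and given $\lfloor i/R_j\rfloor$.

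Put $Z_0=Z$. A box of level $j$ is *occupied* if it meets $Z_j$, and *free* otherwise. A column is *crowded* if more than half of its boxes are occupied. Let $Z_{j+1}$ consist of the points of $Z_j$ that lie in a box of a crowded column.

Let $N_j$ be the number of occupied boxes of level $j$. There are at most $2N_j/R_j$ crowded columns, and each meets a bounded number of boxes of the next level. Hence
$$N_j\le C^{j+1}n\varepsilon/\ell_j\le Ln\varepsilon/\ell_j.\tag{8}$$

*Construction.* We define $\varphi_j\in\mathcal D$ vanishing on $Z_j$, from $j=J$ downwards. Put $\varphi_J=\varphi^*(1-\sum_v\chi_v)$, where $v$ runs over the indices occurring in occupied boxes of level $J$.

Suppose $\varphi_{j+1}$ is given. Consider each column $\Gamma$ of level $j$, with index $v$, that contains an occupied box and is not crowded. Let $O_\Gamma(b)$ and $F_\Gamma(b)$ be the sums of $\chi^i(b)$ over its occupied and free boxes, respectively. Put
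$$\psi_\Gamma(a,b)=\chi_v(a)\big[O_\Gamma(b)\varphi_{j+1}(a,b)-F_\Gamma(b)\pi_\Gamma(a,b)\big],$$
where $\pi_\Gamma(a,\cdot)$ is the polynomial of degree less than $r$ that makes the first $r$ moments of the bracket vanish.

To see that it exists, translate $b$ and divide it by $\ell_{j+1}$. Then $0\le F_\Gamma\le1$, the support of $F_\Gamma$ lies in a fixed interval, and its integral is at least $1/2$. A normalized polynomial of degree less than $r$ is small only on a set of small measure. So the Gram matrix of the monomials with weight $F_\Gamma$ is uniformly positive definite. Moreover, the coefficients of $\partial_a^\beta\pi_\Gamma$ in the rescaled variable are at most
$$C\ell_{j+1}^{-1}\int O_\Gamma(b)\,|\partial_a^\beta\varphi_{j+1}(a,b)|\,db.\tag{9}$$

Put $\psi_j=\sum_\Gamma\psi_\Gamma$ and $\varphi_j=\varphi_{j+1}-\psi_j$. Free boxes miss $Z_j$, so on $Z_j$ we have
$$\varphi_j=\varphi_{j+1}\Big(1-\sum_\Gamma\chi_vO_\Gamma\Big).$$
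The first factor vanishes on $Z_{j+1}$. The second vanishes on $Z_j\setminus Z_{j+1}$, because all boxes containing such a point are occupied and belong to columns that are not crowded. Thus $\varphi=\varphi_0$ vanishes on $Z$. Each step enlarges the support by $O(\ell_{j+1})$, and $\sum\ell_j\le2$, so the supports stay in a fixed bounded set.

*Estimates.* The columns of one level have bounded overlap, and $\delta_j\le\min\{\ell_j,\delta_{j+1}\}$. By (9), the quantity $\max_{|\beta|\le r}\delta_j^{|\beta|}\|\partial^\beta\varphi_j\|_\infty$ grows by at most a constant factor at each step. So
$$|\partial^\beta\varphi_j|,\ |\partial^\beta\psi_j|\le L\delta_j^{-|\beta|}\qquad(|\beta|\le r),\tag{10}$$
and the same holds for each $\psi_\Gamma$ of level $j$.

Also by (9), $\|\psi_\Gamma\|_1\le C\|\chi_vO_\Gamma\varphi_{j+1}\|_1$. Hence $\|\psi_j\|_1\le LN_j\delta_j^{d-1}\ell_j$. Together with $\|\varphi_J-\varphi^*\|_1\le CN_J\delta^{d-1}$ and (8), this gives
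$$\|\varphi-\varphi^*\|_1\le Ln\varepsilon\delta^{d-1}.\tag{11}$$

Write $\psi_j=\partial_b^r\Psi_j$, taking the primitive of each $\psi_\Gamma$ inside its column. Then $\ell_{j+1}^{-r}\Psi_j$ also satisfies (10). Both $\psi_j$ and $\Psi_j$ vanish outside a set of measure $CN_j\delta_j^{d-1}\ell_{j+1}$. We have
$$|\tau|^{1-\alpha}\le\ell_{j+1}^{\alpha-1}\big(1+|\ell_{j+1}\tau|^{-2r}\big).$$
Estimate the Sobolev norms of order $(d+\alpha)/2$ of $\psi_j$ and $\Psi_j$ by interpolation between orders $0$ and $r$. Using (8), we get
$$\|\psi_j\|_*^2\le L\,\ell_{j+1}^{\alpha-1}\delta_j^{-d-\alpha}\cdot N_j\delta_j^{d-1}\ell_{j+1}\le L\,\frac n\varepsilon\,R_j^\alpha t_j\le L\,\frac n\varepsilon .$$
The same argument gives $\|\varphi_J\|_*^2\le C\delta^{-d-\alpha}$. Thus $\|\varphi\|_*^2\le L(n/\varepsilon+\delta^{-d-\alpha})$.

Finally, let $\varepsilon$ be the largest power of $1/2$ with $n\varepsilon\delta^{d-1}\le(\log n)^{-C_1}$, where $C_1$ is so large that the right-hand side of (11) tends to zero. Since $\varepsilon\delta^{d-1}=\varepsilon^{(2d+\alpha-1)/(\alpha+1)}$, both $n/\varepsilon$ and $\delta^{-d-\alpha}$ are at most $n^{\gamma_\alpha}(\log n)^C$. □

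**Proof of Theorem 4.1.** (i) The density of $\mu$ is at least a multiple of the Cauchy density. The proof of Corollary 3.6 shows that $w_{ac}\ne0$, so the lower bound follows from Corollary 3.5. The upper bound follows from Proposition 2.2 and Corollary 3.6.

(ii) *Lower bound.* For $\varphi\in\mathcal D$, define a real function $u$ by
$$\hat u(\tau a,\tau)=i\tau\int\varphi(a,b)e^{-i\tau b}db,$$
with $\hat u=0$ where the last coordinate vanishes. The function $\hat u$ is supported in a cone around the last axis. By the moment conditions it has integrable derivatives up to order $r$. So $u=O(|x|^{-r})$ is integrable.

The restriction of $\hat u$ to a line through the origin is the Fourier transform of the corresponding marginal of $u$. Therefore
$$\int_{y+a\cdot x'\le b}u=\varphi(a,b).$$
For the same reason, $u$ has integral zero over $\mathbb R^d$ and over every half-space whose boundary is parallel to the $y$ axis.

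Let $g\in\mathrm{span}_nH_d$, and let $Z$ be the set of pairs $(a,b)$ of its remaining boundary hyperplanes. If $\varphi|_Z=0$, then $\int ug=0$, and so
$$\int(f-g)^2d\mu\ge c\,\frac{(\int uf)^2}{\int u^2(1+|x|)^{d+\alpha}dx}.\tag{12}$$

By Parseval's identity, $\int uf=\iint\varphi W\,da\,db$, where
$$W(a,b)=(2\pi)^{-d}\int i\tau|\tau|^{d-1}\,\overline{\hat f(\tau a,\tau)}\,e^{-i\tau b}d\tau .$$
The function $W$ is bounded, and $\partial_b^rW\ne0$ because $f\ne0$. So there is $\varphi^*\in\mathcal D$ with $\iint\varphi^*W=1$. Take $\varphi$ from Proposition 4.2 with $\eta=1/(2\|W\|_\infty)$. Then $\int uf\ge1/2$.

To estimate the denominator of (12), write $u(x)=(2\pi)^{1-d}\int(M\varphi)(a,y+a\cdot x')\,da$, where $M$ is the multiplier $i\tau|\tau|^{d-1}$ in the variable $b$. Away from zero, the kernel of $M$ is a multiple of $b^{-d-1}$. So in the region $|y|\ge C(1+|x'|)$, the moment conditions give $|u|\le C\|\varphi\|_1|y|^{-d-1-r}$. This region contributes $O(1)$.

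Elsewhere, $1+|x|\le C(1+|x'|)$. The Fourier transform of $u$ in $y$ is a constant multiple of $\tau|\tau|^{d-1}\hat\varphi(-\tau x',\tau)$. Plancherel's theorem and the substitution $\zeta=-\tau x'$ give
$$\int u^2(1+|x'|)^{d+\alpha}dx=C\|\varphi\|_*^2 .$$
The lower bound now follows from (12) and Proposition 4.2.

*Upper bound.* Split $\hat f$ into $d$ parts by an even smooth partition of unity on directions, the $i$th part being supported where $|\xi_i|\ge c|\xi|$. It suffices to approximate the last part, which has the form
$$f_d(x)=\int G(a,y+a\cdot x')\,da,\qquad G(a,b)=(2\pi)^{-d}\omega(a)\int|\tau|^{d-1}\hat f(\tau a,\tau)e^{i\tau b}d\tau,$$
with $\omega\in C_c^\infty$. As in Corollary 3.6, the functions $G(a,\cdot)$ vanish at infinity and have uniformly bounded total variation. Also, $\hat G$ is the product of $|\tau|^{d-1}$ and a Schwartz function.

For $K\ge1$ and $v$ uniform in $[0,1]^{d-1}$, put
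$$f_v(x)=K^{1-d}\sum_{a\in(\mathbb Z^{d-1}+v)/K}G(a,y+a\cdot x').$$
Parseval's identity in $v$ and in $y$ gives
$$\mathbb E\int(f_v-f_d)^2dy=C\sum_{l\in\mathbb Z^{d-1}\setminus\{0\}}\int|\hat G(2\pi Kl-\tau x',\tau)|^2d\tau .$$
For $\zeta=2\pi Kl-\tau x'$ we have $(1+|x'|)^{-1}\le(|\zeta|+|\tau|)/(K|l|)$. Integrating over $x'$, we obtain
$$\mathbb E\int(f_v-f_d)^2d\mu\le C\sum_{l\ne0}(K|l|)^{-d-\alpha}\iint|\hat G|^2(|\zeta|+|\tau|)^{d+\alpha}|\tau|^{1-d}d\zeta\,d\tau\le CK^{-d-\alpha}.$$

The sum $f_v$ has $O(K^{d-1})$ nonzero terms. Their univariate profiles have total variations summing to $O(1)$. Replace each profile $\phi$ by $\Delta\lfloor\phi/\Delta+\xi\rfloor$, with $\xi$ uniform in $(0,1)$ and independent for different terms.

At each $x$, the rounding errors are independent, have mean zero, and are bounded by $\Delta$. By Banach's indicatrix formula, the expected total number of jumps is $O(1/\Delta)$. Each jump costs one perceptron. So by Markov's inequality, some outcome is a network with $O(1/\Delta)$ units and squared error $O(K^{-d-\alpha}+K^{d-1}\Delta^2)$. Take $\Delta=C/n$ and $K=n^{2/(2d+\alpha-1)}$. □

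## 5 Discussion

We have shown that for inputs of Cauchy type, the least error is governed by a weighted $L_{2d/(2d+1)}$ quasi-norm of the output-weight density. Variation with respect to half-spaces corresponds to the $L_1$ norm, and bounds in terms of it amount to one use of Hölder's inequality: the limit in Corollary 3.5 is at most $\|\kappa_p\|_{L_d}\|w_{ac}\|_{L_1}^2$.

Theorem 3.1 also applies to networks without biases and with nondegenerate centred Gaussian inputs in $\mathbb R^{d+1}$, since integration over the radius produces a positive even $p$. This includes rectified linear units. Indeed, $\max\{t,0\}=(\sigma_1(t)+t)/2$, and the linear part costs two units and is orthogonal to the even part. For these units the normalizing factor is $n^{1+3/d}$.

In Theorem 4.1, the exponent rises from $1+1/d$ to $2$ as $\alpha$ goes from $1$ to infinity. Its upper bound uses only an upper bound on the density. So for Gaussian inputs, or bounded densities with compact support, Heaviside networks with biases reach $n^{-2+o(1)}$ on Schwartz targets. For a fixed smooth target, the hard samples in Corollary 3.6(i) must therefore include distant inputs.

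Some questions remain open. Like Zador's constant, $\kappa_p$ is defined by an extremal problem, and we have no closed form for it when $d\ge2$. We do not know whether the logarithmic factor in Theorem 4.1(ii) can be removed. Proposition 2.2 also does not say how large the sample must be, in terms of $n$, before the asymptotic behaviour sets in.
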